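# Minimax regret of computationally budgeted online kernel selection over all isotropic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Liao (2022) showed that an online kernel selection algorithm which spends a budget $\mathcal T$ on stored examples in $\mathbb R^d$ has worst-case regret of order $T\sqrt{d/\mathcal T}$ over $T$ rounds. Under a time budget, their upper bounds also grow polynomially with the number of kernels. We remove both the dimension and the number of kernels from this trade-off. For every $d\ge3$ and $\mathcal T\ge d$, one randomized algorithm with memory and per-round time $\tilde O(\mathcal T)$ has regret $\tilde O(1+\|f\|\max\{\sqrt T,T/\sqrt{\mathcal T}\})$ against every hypothesis $f$ of every continuous isotropic kernel and every polynomial kernel. For normalized data of at least logarithmic dimension, it competes with all continuous Euclidean kernels. We prove a matching memory lower bound for arbitrary algorithms under the absolute loss. We also determine the deterministic minimax rate, in which the factor $\sqrt d$ is unavoidable.

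**Keywords** Online learning · Kernel selection · Memory and time budgets · Minimax regret

## 1 Introduction

In online kernel selection, a learner must predict well without being told which kernel suits the data. In round $t=1,\dots,T$ it sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and pays $\ell(\hat y_t,y_t)$. Let $f$ lie in the reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ of a candidate kernel $\kappa$, and write $U=\|f\|_{\mathcal H_\kappa}$. The regret against $f$ is

$$\mathrm{Reg}(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\sum_{t=1}^T\ell(f(x_t),y_t).$$

Li and Liao (2022) asked how small the regret can be when memory, or time per round, is limited to $\mathcal T$. They considered algorithms that keep $B$ examples. Their main result is the lower bound $\Omega(U\max\{\sqrt T,T/\sqrt B\})$ for $K$ Gaussian candidates, together with algorithms that approach it.

Two costs remain in that result. First, an example occupies $d$ numbers, so $B$ is only of order $\mathcal T/d$. Second, the guarantees deteriorate when there are many kernels. They are linear in $U$ only if $K<d/\ln\sqrt T$, and under a time budget with $K>d$ the term $\sqrt T$ becomes $\sqrt{KT}$.

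We show that neither cost is necessary for isotropic and polynomial kernels. These include all the kernels in the lower bounds and experiments of Li and Liao. Our algorithms need no list of candidates and no bound on $U$. In particular, regret $\tilde O(U\sqrt T)$ is attainable with $\tilde O(d+T)$ memory and time per round. The algorithms of Li and Liao need memory of order $dT$ and time of order $(d+K)T$ to reach $\tilde O(\sqrt T)$. Table 1 compares the rates.

**Table 1** Regret with budget $\mathcal T$, omitting logarithmic factors and additive constants

| Source | Constraint | Upper bound | Lower bound |
|---|---|---|---|
| Li and Liao | Memory, general $K$ | $(U^2+1)\max\{\sqrt T,T\sqrt{d/\mathcal T}\}$ | $U\max\{\sqrt T,T\sqrt{d/\mathcal T}\}$, for example-storing algorithms and one value of $U$ |
| Li and Liao | Time, $K>d$ | $(U^2+1)\max\{\sqrt{KT},T\sqrt{d/\mathcal T}\}$ plus a penalty | As above |
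| Here, deterministic | Both at once | $U\max\{\sqrt T,T\sqrt{d/\mathcal T}\}$ | Matching, for all deterministic algorithms |
| Here, randomized | Both at once | $U\max\{\sqrt T,T/\sqrt{\mathcal T}\}$ | Matching, for all algorithms |

The last two rows concern the infinite family $\mathcal K^\star$ of Definition 3. Theorem 6 is the precise statement.

### 1.1 Related work

Learning on a budget of examples was studied by Dekel et al. (2008) and Zhao et al. (2012), among others. After their 2022 paper, Li and Liao (2023) improved the bounds under bandit feedback, which remain polynomial in $K$. Li and Liao (2024) gave data-dependent bounds, which return to $T/\sqrt B$ in the worst case. The random feature method of Shen et al. (2019) has regret of order $\sqrt{T\ln K}+T/\sqrt D$ and needs memory of order at least $(d+K)D$.

The idea of one kernel that dominates a whole family is taken from Kothari and Livni (2020). They constructed such a kernel on the hypercube, with norms inflated by $d^{3/2}$, and by a smaller power of $d$ on a single layer. Our Theorem 3 allows a small additive error and inflates norms only logarithmically. Ying and Zhou (2007) proved that Gaussians of all widths are jointly learnable in the statistical setting.

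Random features, and the sampling argument that transfers a hypothesis to them, are due to Rahimi and Recht (2007, 2008). Hadamard transforms were used to accelerate them by Le et al. (2013), following Ailon and Chazelle (2009). Wagner (2026) and Mahabadi et al. (2026) sharpened this line of work, the latter obtaining Gaussian features in near-linear time. We claim no novelty for fast approximation of the values of a given kernel. Our analysis needs to approximate hypotheses, and for this we build pairwise independent features from CountSketch (Charikar et al. 2002) and the Hadamard code.

We use three further known ideas. The first is coin betting (McMahan and Orabona 2014; Orabona and Pál 2016). The second is adding the predictions of parameter-free learners (Cutkosky 2019). The third is that a Hankel transform becomes a convolution in logarithmic coordinates (Siegman 1977; Talman 1978). Our lower bounds apply standard entropy and counting arguments to nearly orthogonal instances, as used by Dekel et al. (2008).

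### 1.2 Contributions

- We improve the budget term of the regret by a factor $\sqrt d$, up to logarithms, while competing with all isotropic and polynomial kernels in near-linear time.
- We prove matching lower bounds in bits for randomized and for deterministic algorithms. They assume nothing about what the algorithm stores.
- For these kernels, we close the $\sqrt K$ gap under time constraints that Li and Liao left open. For arbitrary kernels, we remove their condition $K<d/\ln\sqrt T$ for adapting to the norm under memory constraints.

## 2 Problem setup

The sequence of examples is fixed before the learner draws its random bits. As in Li and Liao (2022), we first count stored numbers and arithmetic operations. Theorem 5 converts these counts to bits.

**Definition 1** (Memory budget) An algorithm uses $S$ bits if the state it carries between rounds lies in $\{0,1\}^S$. In lower bounds, the round index, a random string and all computation are free. In upper bounds, stored tables and stored randomness are counted.

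**Definition 2** (Time budget) The time of an algorithm is the largest number of operations it performs in one round. Data-independent tables may be prepared before the first round.

**Assumption 1** The loss is convex and $L$-Lipschitz in its first argument, and $|y_t|\le1$. For the hinge loss, $y_t\in\{-1,1\}$.

**Assumption 2** We have $\|x_t\|\le1$, and any two instances are either equal or at distance at least $1/\Delta$, where $\Delta\ge1$ is known.

Any data stored in fixed-point format satisfy Assumption 2 after scaling, with $\ln\Delta$ of the order of the word length plus $\ln d$. Set

$$b=\ln(2dT\Delta),\qquad q=\lceil2\ln T\rceil+10 .$$

The notation $\tilde O$ and $\tilde\Theta$ hides fixed powers of $b$ and $\ln(e+U)$.

**Definition 3** (Candidate kernels) Let $d\ge3$. The family $\mathcal K^\star$ consists of:

- **(a)** all continuous positive semidefinite kernels $\psi(\|x-x'\|)$ on $\mathbb R^d$ with $\psi(0)\le1$;
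- **(b)** all kernels $\sum_{n\ge0}c_n\langle x,x'\rangle^n$ with $c_n\ge0$ and $\sum_nc_n\le1$;
- **(c)** if all instances have unit norm and $d>4q$, all continuous positive semidefinite kernels $\psi(\langle x,x'\rangle)$ on $\mathbb S^{d-1}$ with $\psi(1)\le1$.

Li and Liao work with Euclidean kernels, that is, functions of $\langle x,x'\rangle$, $\|x\|$ and $\|x'\|$. Up to normalization, type (a) contains every continuous shift-invariant Euclidean kernel. This includes oscillating and compactly supported kernels that are not mixtures of Gaussians. Type (c) contains every continuous Euclidean kernel on normalized data.

**Remark 1** Some restriction is necessary for a bound that is free of $K$. The Euclidean kernels $g(\|x\|)g(\|x'\|)$ with $|g|\le1$ fit arbitrary signs with $U=1$ on instances of distinct norms. For $d=1$, the isotropic kernels $\cos(\rho(x-x'))$ do so to any accuracy on rationally independent instances, by Kronecker's theorem. In both cases random labels force linear regret.

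We use the following classical facts. Let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^p$, and define

$$\Omega_p(t)=\mathbb E\,e^{\mathrm it\xi},\qquad P_n(\cos\vartheta)=\mathbb E(\cos\vartheta+\mathrm i\xi\sin\vartheta)^n .$$

The second expression is Laplace's formula for the Gegenbauer polynomial of $\mathbb S^p$, normalized by $P_n(1)=1$. It satisfies $P_n(-c)=(-1)^nP_n(c)$. Schoenberg (1938, 1942) proved two characterizations of continuous positive semidefinite kernels:

- The isotropic ones on $\mathbb R^p$ are exactly the kernels $\int_{[0,\infty)}\Omega_p(\rho\|x-x'\|)\,\mu(d\rho)$ with $\mu$ a finite nonnegative measure.
- The inner-product ones on $\mathbb S^p$ are exactly the kernels $\sum_n\mu_nP_n(\langle x,x'\rangle)$ with $\mu_n\ge0$ summable.

In both cases the total mass of $\mu$ is $\kappa(x,x)$.

Write $G_\kappa$ for the Gram matrix of $\kappa$ on the instances. Throughout, $a_t=-\ell'(\hat y_t,y_t)/L\in[-1,1]$, where $\ell'$ is a subgradient. Convexity and the Cauchy–Schwarz inequality give, over any set of rounds,

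$$\mathrm{Reg}(f)\le L\sum_ta_t\big(f(x_t)-\hat y_t\big),\qquad \sum_ta_tf(x_t)\le U\sqrt{a^\top G_\kappa a}.\tag{1}$$

We address two questions.

**Q1** What is the minimax regret over $\mathcal K^\star$ when the memory may be used in any way?

**Q2** Can that regret be attained in time nearly linear in the memory?

## 3 Online kernel selection with memory constraints

We begin with the lower bounds and then give two algorithms. All proofs are in the Appendix.

### 3.1 Lower bound

**Theorem 1** *Let $\ell$ be the absolute loss, $U>0$, $S\ge1$ and $\Delta\ge\max\{T,\sqrt d\}$. Let $\kappa$ be any Gaussian kernel whose value at distance $1/\Delta$ is at most $1/(4T)$. For every algorithm with $S$ bits, there are a sequence satisfying Assumptions 1 and 2 and an $f\in\mathcal H_\kappa$ of norm at most $U$ such that*

$$\mathbb E[\mathrm{Reg}(f)]\ge\tfrac1{32}\min\big\{T,\;U\max\{\sqrt T,\,T/\sqrt S\}\big\}.\tag{2}$$

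*If the algorithm is deterministic and $2\log_2T\le d\le S$, they can be chosen so that*

$$\mathrm{Reg}(f)\ge\tfrac1{64}\min\big\{T,\;U\max\{\sqrt T,\,T\sqrt{d/S}\}\big\}.\tag{3}$$

*Bound (2) also holds for the hinge loss when $U^2\ge2\min\{T,8S\}$.*

The construction of Li and Liao needs $d\ge T-1$ and a comparator of norm about $\sqrt B$. Bound (2) holds in every dimension and for every norm.

### 3.2 A nearly optimal deterministic algorithm for any $d\ge3$

Both algorithms use the following betting rule. It has a horizon $N$ and an initial wealth $V_0>0$. It receives vectors $z_t$ of norm at most one in a Hilbert space, and sets

$$\theta_t=\sum_{s\le t}a_sz_s,\qquad \hat y_t=\frac{V_{t-1}\langle\theta_{t-1},z_t\rangle}{2(N+t)},\qquad V_t=V_{t-1}+a_t\hat y_t.\tag{4}$$

**Lemma 1** *Let $a_t\in[-1,1]$ be arbitrary, and allow each $\hat y_t$ in (4) to be perturbed by at most $V_0/(16N)$. For all $n\le N$ we have $V_n\ge V_0/2$. Moreover, for all $R\ge0$ and $\bar R>0$,*

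$$R\|\theta_n\|-\sum_{t\le n}a_t\hat y_t\le V_0+\Big(\frac{2R^2}{\bar R}+\bar R\Big)\sqrt{N\ln\big(e+2\bar R\sqrt N/V_0\big)}.$$

We also need one special kernel. Set

$$\lambda_0=e^{-q-1},\quad\lambda_1=10^6q(d+q)\Delta^2,\quad\Lambda=\ln(\lambda_1/\lambda_0),\quad W=2400\,q\Lambda=O(b^2).$$

Let $x^{(0)}=(x,0)$ and $x^{(1)}=(x,\sqrt{1-\|x\|^2})$, and define

$$\Psi(r)=\frac1\Lambda\int_{\lambda_0}^{\lambda_1}e^{-\lambda r^2/2}\frac{d\lambda}\lambda,\qquad\bar\kappa(x,x')=\frac12\sum_{\iota\in\{0,1\}}\Psi\big(\|x^{(\iota)}-x'^{(\iota)}\|\big).$$

The first algorithm rests on the fact that, for $d\ge3$, the function $\Omega_d(\rho r)$ is Lipschitz in $\ln\rho+\ln r$. Frequencies and distances can therefore share one geometric grid. A single fast Fourier transform (FFT) then evaluates the hypotheses of all frequencies.

Fix $1\le B\le T$ and $\delta=1/(4B)$. Let $\mathcal J$ be the set of integers from $\lfloor-\delta^{-1}\ln B\rfloor$ to $\lceil\delta^{-1}\ln(\sqrt d\Delta B)\rceil$. The experts are the kernels $\Omega_d(e^{j\delta}\|x-x'\|)$ for $j\in\mathcal J$, together with $\bar\kappa$. Their number is $M=O(Bb)$. We tabulate $\Omega_d(e^{n\delta})$ and $\Psi(e^{n\delta})$ for the $O(Bb)$ relevant integers $n$, rounded to multiples of $1/(2B)$.

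**Algorithm 1.** Split the rounds into blocks of length $B$. At the start of a block, empty the buffer and give each expert a copy of (4) with $N=B$ and $V_0=B/(TM)$. In round $t$ of the block:

1. For each stored $x_s\ne x_t$, find an integer $i_s$ with $|i_s\delta-\ln\|x_s-x_t\||\le\delta$.
2. Form the histogram $H_i=\sum_{s:\,i_s=i}a_s$ and the sum $H_{=}=\sum_{s:\,x_s=x_t}a_s$.
3. By FFT, compute $v_j=H_=+\sum_iH_i\,\Omega_d(e^{(i+j)\delta})$ for all $j\in\mathcal J$, using the table. For the expert $\bar\kappa$, compute $v=\sum_sa_s\bar\kappa(x_s,x_t)$ from the table of $\Psi$, rounding distances as in step 1.
4. Each expert $j$ computes $\hat y_{t,j}$ by (4), with $v_j/2$ in place of $\langle\theta_{t-1},z_t\rangle$. Predict $\hat y_t=\sum_j\hat y_{t,j}$.
5. Compute $a_t$, update every wealth with this same $a_t$, and store $(x_t,a_t)$.

**Theorem 2** *Algorithm 1 stores $O(B(d+b))$ numbers. For every $\kappa\in\mathcal K^\star$ and $f\in\mathcal H_\kappa$,*

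$$\mathrm{Reg}(f)\le2L+12LU\frac T{\sqrt B}\sqrt{w\ln\big(e+3\sqrt w\,UTM\big)},$$

*where $w=1$ for type (a) and $w=W$ for types (b) and (c).*

*Any $K$ further kernels with $\kappa(x,x)\le1$ can be added as experts, at the cost of $O(K)$ numbers and $KB$ kernel evaluations per round. The bound then holds with $M$ increased by $K$, and with $w=1$ for the added kernels.*

**Remark 2** The second part gives regret linear in $U$ with $\tilde O(dB)+O(K)$ memory, for any $K$ and arbitrary kernels. Theorem 6 of Li and Liao (2022) requires $K<d/\ln\sqrt T$ and $U=O(\sqrt B)$. If only the added kernels are used as experts, Assumption 2 is not needed.

### 3.3 A nearly optimal randomized algorithm for $d>4q$

When $d\le4q$, storing an example costs only a logarithmic factor, so Algorithm 1 already matches (2). In higher dimension we must stop storing examples. This is possible because the single kernel $\bar\kappa$ then dominates the entire family.

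**Theorem 3** *Let $\kappa\in\mathcal K^\star$. If $\kappa$ is of type (a), assume $d>4q$. For all instances satisfying Assumption 2 and all real vectors $a$,*

$$a^\top G_\kappa a\le W\,a^\top G_{\bar\kappa}a+\|a\|_1^2/T .$$

The idea is as follows. As a function of the frequency, the quadratic form is nonnegative. In high dimension it is also locally close to a polynomial of logarithmic degree. Hence it has no narrow peaks, and its average over frequencies controls its maximum.

It remains to compute features for $\bar\kappa$ quickly. Let $m>d$ be a power of two, and pad vectors with zeros to length $m$. Let $\mathsf H$ be the $m\times m$ Walsh–Hadamard matrix with entries $\pm1$. Draw the following objects independently.

- A diagonal matrix $D$ of uniform signs, and uniform angles $\alpha_1,\dots,\alpha_m$. They define an isometry $A:\mathbb R^m\to\mathbb R^{2m}$ by $Av=(u_i\cos\alpha_i,\,u_i\sin\alpha_i)_{i\le m}$, where $u=m^{-1/2}\mathsf HDv$.
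- Uniform signs $s_i$ and uniform indices $h(i)\in\{1,\dots,m\}$ for $i\le2m$. They define sign vectors $\omega_j=(s_i\mathsf H_{j,h(i)})_{i\le2m}$ for $j\le m$.
- For each $j\le m$, a uniform bit $\iota_j$, a uniform phase $\varphi_j$, and a scale $\gamma_j$ with $\ln\gamma_j^2$ uniform on $[\ln\lambda_0,\ln\lambda_1]$.

Define

$$z(x)=m^{-1/2}\Big(\cos\big(\gamma_j\langle\omega_j,Ax^{(\iota_j)}\rangle+\varphi_j\big)\Big)_{j\le m}.$$

**Algorithm 2.** Draw the map $z$ once. Run (4) with $z_t=z(x_t)$, $N=T$ and $V_0=1$, storing $\theta_t\in\mathbb R^m$ explicitly.

**Theorem 4** *Let $d>4q$. Algorithm 2 stores $O(m)$ numbers. There is an absolute constant $C$ such that, for every $\kappa\in\mathcal K^\star$ and $f\in\mathcal H_\kappa$,*

$$\mathbb E[\mathrm{Reg}(f)]\le L+CLU\sqrt W\Big(\sqrt{T\ln(e+UWT)}+\frac T{\sqrt m}\Big).$$

This does not contradict the lower bounds of Li and Liao, because Algorithm 2 stores no examples.

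## 4 Online kernel selection with time constraints

Both algorithms run in time nearly linear in their memory, and neither relies on exact real arithmetic.

**Theorem 5** *Per round, Algorithm 1 without added kernels takes $O(B(d+b^2))$ operations, and Algorithm 2 takes $O(m\log m)$ operations. For the absolute and hinge losses, and $m\le2(d+T)$, both can be run on numbers of $O(b)$ bits. The regret bounds change by at most a constant factor.*

We can now state the main result, which answers Q1 and Q2. Let $\mathcal R_{\rm rand}(S,U)$ be the minimax expected regret of algorithms with $S$ bits. The maximum is over sequences satisfying Assumptions 1 and 2, kernels in $\mathcal K^\star$, and hypotheses of norm at most $U$. Define $\mathcal R_{\rm det}(S,U)$ likewise for deterministic algorithms.

**Theorem 6** *Let $m\ge d\ge3$. There is an algorithm with memory $\tilde O(m)$ and time $\tilde O(m)$ such that, for every $\kappa\in\mathcal K^\star$ and $f\in\mathcal H_\kappa$,*

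$$\mathbb E[\mathrm{Reg}(f)]\le2L+\tilde O\Big(L\|f\|_{\mathcal H_\kappa}\max\big\{\sqrt T,\,T/\sqrt m\big\}\Big).$$

*For the absolute loss, let $\Delta\ge\max\{T,\sqrt d\}$, $U\ge T^{-1/2}$ and $S\ge Cdb^2$, where $C$ is a large absolute constant. Then*

$$\mathcal R_{\rm rand}(S,U)=\tilde\Theta\Big(\min\big\{T,\;U\max\{\sqrt T,\,T/\sqrt S\}\big\}\Big),$$

$$\mathcal R_{\rm det}(S,U)=\tilde\Theta\Big(\min\big\{T,\;U\max\{\sqrt T,\,T\sqrt{d/S}\}\big\}\Big).$$

*Both rates are attained in time $\tilde O(S)$.*

**Remark 3** Li and Liao identify $K>d$ as the regime in which time constraints differ from memory constraints. For candidates from $\mathcal K^\star$, Theorem 6 shows that adding a time budget of $\tilde O(S)$ to a memory budget of $S$ costs only logarithmic factors, however many candidates there are. Algorithm 1 stores $B$ examples and attains the rate in their time lower bound (their Theorem 7), with no factor $\sqrt K$ and with linear dependence on $U$.

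## 5 Conclusion and discussion

We determined, up to logarithmic factors, the regret of memory-bounded selection among all isotropic and polynomial kernels, and attained it in near-linear time. The number of kernels plays no role in the rate. The factor $\sqrt d$ is the price of determinism.

Our lower bounds concern memory. We do not prove a lower bound for algorithms with limited time and unlimited memory. The lower bounds cover all norms for the absolute loss, but only large norms for the hinge loss. The randomized guarantee assumes an oblivious adversary, and the full isotropic family in dimension $d=2$ is not treated. We have not optimized constants or run experiments.

## Appendix

### Proof of Theorem 1

*Bound (2).* Let $n=\min\{T,8S\}$, $\gamma=\min\{1,U/\sqrt{2n}\}$ and $v_i=(i/n)e_1$ for $i\le n$. Give $v_i$ the label $\gamma\sigma_i$, where the $\sigma_i$ are independent uniform signs. The Gram matrix of the $v_i$ is at least $I/2$. So some $f$ with $\|f\|^2\le2n\gamma^2\le U^2$ interpolates the labels and has zero loss.

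Present $v_1,\dots,v_n$ cyclically. Fix the learner's random string and consider one complete pass, with initial state $Z$. The entropy of $Z$ is at most $n/8$ bits, because either $n=8S$, or there is only one pass and $Z$ is constant.

The prediction on $v_i$ is a function of $(Z,\sigma_{<i})$. Let $\epsilon_i$ be the probability that its sign differs from $\sigma_i$, counting zero as positive. With $h_2$ the binary entropy, Fano's inequality gives

$$\sum_ih_2(\epsilon_i)\ge\sum_iH(\sigma_i\mid Z,\sigma_{<i})=H(\sigma\mid Z)\ge7n/8 .$$

Since $h_2$ is concave and $h_2(1/4)<7/8$, the average of the $\epsilon_i$ exceeds $1/4$. A wrong sign costs at least $\gamma$, and the complete passes cover at least $T/2$ rounds. So the expected loss is at least $\gamma T/8$, and some fixed $\sigma$ attains this. Now (2) follows from $T/\sqrt{2n}\ge\frac14\max\{\sqrt T,T/\sqrt S\}$. When $\gamma=1$, the same argument applies to the hinge loss.

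*Bound (3).* If $4S/d>T$, then $T\sqrt{d/S}<2\sqrt T$ and (2) suffices. Otherwise let $n=\lceil4S/d\rceil$, so that $n\le T\le2^{d/2}$ and $n\le5S/d$. Let $X=\{0,1/\sqrt d\}^d$ and $\gamma=\frac45\min\{1,U/\sqrt n\}$.

Each pair of a round and a state determines the set of $x\in X$ on which the prediction would exceed $\gamma/2$. There are at most $T2^S<2^{2S}$ such sets. On the other hand,

$$\binom{2^d}n\ge(2^d/n)^n\ge2^{dn/2}\ge2^{2S}.$$

So some $Y\subset X$ of size $n$ differs from all of them.

Let $f=\gamma\sum_{v\in Y}\kappa(v,\cdot)$. Then $\|f\|^2\le\frac54n\gamma^2\le U^2$. The values of $f$ lie in $[\gamma,5\gamma/4]$ on $Y$ and in $[0,\gamma/4]$ on $X\setminus Y$. In each round, present a point on which $Y$ and the learner's current set disagree, with label $f(x)$. The learner loses at least $\gamma/4$ per round and $f$ loses nothing, which gives (3). The learner is deterministic, so this sequence can be fixed in advance. □

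### Proof of Lemma 1

Let $u_t=a_t\langle\theta_{t-1},z_t\rangle/(2(N+t))$, so that $|u_t|\le1/4$. Let $\Phi_t=\|\theta_t\|^2/(4(N+t))$. Then

$$\Phi_t-\Phi_{t-1}\le u_t+\frac1{4N}-\frac{\|\theta_{t-1}\|^2}{4(N+t)(N+t-1)}\le u_t-u_t^2+\frac1{4N}\le\ln(1+u_t)+\frac1{4N}.$$

If $V_{t-1}\ge V_0/2$, the perturbation is at most $V_{t-1}/(8N)$, and hence $V_t\ge V_{t-1}(1+u_t)(1-\frac1{6N})$. By induction,

$$V_n\ge\tfrac56e^{-1/4}V_0e^{\Phi_n}\ge\tfrac12V_0\exp\big(\|\theta_n\|^2/(8N)\big).$$

For $\eta>0$, a tangent line gives $\frac12V_0e^v\ge\eta v-\eta\ln(2\eta/V_0)$. Since $\sum_{t\le n}a_t\hat y_t=V_n-V_0$,

$$R\|\theta_n\|-\sum_{t\le n}a_t\hat y_t\le V_0+R\|\theta_n\|-\frac{\eta\|\theta_n\|^2}{8N}+\eta\ln\frac{2\eta}{V_0}\le V_0+\frac{2NR^2}\eta+\eta\ln\frac{2\eta}{V_0}.$$

Take $\eta=\bar R\sqrt{N/J}$ with $J=\ln(e+2\bar R\sqrt N/V_0)$. □

### Proof of Theorem 2

*Properties of $\Omega_d$.* Let $Y$ be the norm of the first three coordinates of a uniform unit vector in $\mathbb R^d$. Then $\xi$ is distributed as $Y$ times an independent uniform variable on $[-1,1]$, and $\mathbb EY^{-2}=d-2$. Hence $\Omega_d(t)=\mathbb E[\sin(Yt)/(Yt)]$. Together with $\mathbb E\xi^2=1/d$, this gives, for $t>0$,

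$$|t\,\Omega_d'(t)|\le2,\qquad|\Omega_d(t)|\le\sqrt d/t,\qquad0\le1-\Omega_d(t)\le t^2/(2d).\tag{5}$$

Consequently, for every $\rho\ge0$ there is a $j\in\mathcal J$ with

$$|\Omega_d(\rho r)-\Omega_d(e^{j\delta}r)|\le2/B\quad\text{for all }r\in\{0\}\cup[1/\Delta,2].\tag{6}$$

The three bounds in (5) handle, respectively, frequencies inside, above and below the range of the grid.

*The experts run (4).* Fix a block, and let $G_j$ be the Gram matrix of expert $j$ on it. Let $\hat G_j$ be the symmetric matrix with the same diagonal whose off-diagonal entries are the rounded values used in step 3. By (5) and $|r\Psi'(r)|\le1$, each entry is changed by at most $2\delta+1/(2B)=1/B$. Therefore

$$\tfrac12(\hat G_j+I)\succeq\tfrac12G_j\succeq0 .$$

The matrix on the left is thus the Gram matrix of vectors $z_{t,j}$ of norm at most one. Step 4 is exactly (4) for these vectors. At the end of the block, $a^\top G_ja\le2\|\theta_j\|^2$, where $\theta_j=\sum_ta_tz_{t,j}$.

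*Regret.* For type (a), Schoenberg's theorem and (6) give $a^\top G_\kappa a\le\max_ja^\top G_ja+2B$. For types (b) and (c), Theorem 3, proved independently below, gives $a^\top G_\kappa a\le Wa^\top G_{\bar\kappa}a+B$. An added kernel is itself an expert. In every case, by (1), some expert $j^*$ satisfies

$$\sum_ta_tf(x_t)\le U\sqrt{2w}\,\|\theta_{j^*}\|+U\sqrt{2B}.$$

Apply Lemma 1 to $j^*$ with $R=\bar R=U\sqrt{2w}$. Every other expert has positive wealth, so $-\sum_ta_t\hat y_{t,j}\le V_0$. The regret on the block is therefore at most

$$L\Big(MV_0+3U\sqrt{2wB\ln(e+3\sqrt w\,UTM)}+U\sqrt{2B}\Big).$$

There are at most $2T/B$ blocks and $MV_0=B/T$, which gives the bound. The memory holds the buffer, the tables, the histogram and one wealth per expert. □

### Proof of Theorem 3

We need two lemmas. Throughout, $p\ge4q$, and $\xi$ is as in Section 2, with density proportional to $(1-\xi^2)^{(p-3)/2}$. Its even moments are at most those of $N(0,1/p)$, so

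$$\mathbb Ee^{t\xi}\le e^{t^2/(2p)},\qquad\mathbb P(\xi^2>1/2)\le2e^{-p/4}\le2e^{-q}.\tag{7}$$

**Lemma 2** *Let $t\ge4\sqrt{pq}$. Let $g$ be entire, with $|g(\zeta)|\le e^{-t\operatorname{Im}\zeta}$ whenever $|\zeta|\le1$ and $\operatorname{Im}\zeta\ge0$. Then $|\mathbb Eg(\xi)|\le3e^{-q}$.*

*Proof* Decreasing $t$ preserves the hypothesis, so assume $t=4\sqrt{pq}\le2p$. Substitute $\xi=\tanh x$. Then $x$ has density proportional to $(\cosh x)^{1-p}$.

Choose $y\in(0,\pi/4]$ with $\sin y=t/(2\sqrt2p)$. In the strip $0\le\operatorname{Im}\le\pi/4$, the function $\cosh$ has no zeros, $\tanh$ takes values in the upper half of the closed unit disc, and the integrand decays exponentially. We may therefore shift the contour to $x+\mathrm iy$. With $\sigma=\cosh^{-2}x=1-\xi^2$,

$$|\cosh(x+\mathrm iy)|^2=(1-\sigma\sin^2y)\cosh^2x,\qquad\operatorname{Im}\tanh(x+\mathrm iy)=\frac{\sin y\cos y}{\cosh^2x-\sin^2y}\ge\frac{\sigma\sin y}{\sqrt2}.$$

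Since $-\ln(1-u)\le2u$ on $[0,1/2]$,

$$|\mathbb Eg(\xi)|\le\mathbb E\exp\big(\sigma(p\sin^2y-t\sin y/\sqrt2)\big)=\mathbb Ee^{-2q\sigma}\le e^{-q}+2e^{-q}.\qquad□$$

Set $k=30q$ and $\varepsilon=3(2k+1)e^{-q}$. Then $\varepsilon\le136e^{-q/2}\le1/T$.

**Lemma 3** *Let $0<h\le\rho/(4k)$ and $\tau\in[0,1)$. Define nodes $\rho_i=\rho+(i+\tau)h$ for $-k\le i<k$, and let $l_i$ be their Lagrange interpolation weights at $\rho$. Then $|l_i|\le1$. Moreover, $|\phi(\rho)-\sum_il_i\phi(\rho_i)|\le\varepsilon$ if either of the following holds:*

1. *$|\phi|\le3e^{-q}$ at $\rho$ and at all the nodes.*
2. *$\phi$ is entire, real on the real line, and bounded by $e^{64q}$ on the disc $|z-\rho|\le\rho$.*

*Proof* In units of $h$, the denominator of $|l_i|$ is at least $k!(k-1)!$. The numerator is the product of all but one of the numbers $\tau,\dots,\tau+k-1$ and $1-\tau,\dots,k-\tau$. By symmetry assume $\tau\le1/2$. The product is largest when $\tau$ is omitted, and it then equals

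$$(k-\tau)\prod_{j=1}^{k-1}(j^2-\tau^2)\le k!(k-1)! .$$

So $|l_i|\le1$, which also settles the first case.

In the second case, the nodes lie within $\rho/4$ of $\rho$. The Lagrange remainder formula and Cauchy's estimate with radius $3\rho/4$ bound the error by $e^{64q}3^{-2k}\le e^{-q}$. □

*Step 1: reduction.* By homogeneity assume $\|a\|_1\le1$. Merge equal instances by adding their coefficients. Choose points $u_s$ and a dimension $p$ according to the type of $\kappa$.

- For type (a), take $u_s=x_s\in\mathbb R^p$ with $p=d$.
- For type (c), take $u_s=x_s\in\mathbb S^p$ with $p=d-1$.
- For type (b), take $u_s=x_s^{(1)}\in\mathbb S^p$ with $p=\max\{d,4q\}$, padding with zeros.

In the last case, $\langle u_s,u_t\rangle-\langle x_s,x_t\rangle$ is a positive semidefinite matrix. By the binomial and Schur product theorems, replacing $x_s$ by $u_s$ can only increase $a^\top G_\kappa a$.

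In all cases, the distances $r_{st}=\|u_s-u_t\|$ lie in $[1/\Delta,2]$ for $s\ne t$, and $\lambda_1\ge250000\,pq\Delta^2$. Define

$$Q(\lambda)=\sum_{s,t}a_sa_te^{-\lambda r_{st}^2/2}\ge0,\qquad\mathcal Q=\int_{\lambda_0}^{\lambda_1}Q(\lambda)\frac{d\lambda}\lambda\le2\Lambda\,a^\top G_{\bar\kappa}a .$$

In $\mathbb R^p$ let $F(\rho)=\sum_{s,t}a_sa_t\Omega_p(\rho r_{st})$. On $\mathbb S^p$ let $F(n)=\sum_{s,t}a_sa_tP_n(\langle u_s,u_t\rangle)$. Both are nonnegative. Since $W=80k\Lambda$, by Schoenberg's theorems it suffices to prove, for all $\rho$ and $n$,

$$F\le40k\,\mathcal Q+\varepsilon.\tag{8}$$

We have $(\sum_sa_s)^2\le Q(\lambda)+2\lambda$ and $\sum_sa_s^2\le Q(\lambda)+e^{-\lambda/(2\Delta^2)}$. Integrate these against $d\lambda/\lambda$ over $[\lambda_0,e\lambda_0]$ and $[\lambda_1/e,\lambda_1]$, respectively. This gives

$$\Big(\sum_sa_s\Big)^2\le\mathcal Q+2e^{-q},\qquad\sum_sa_s^2\le\mathcal Q+e^{-q}.\tag{9}$$

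*Step 2: Euclidean space.* Lemma 2 with $g(\zeta)=e^{\mathrm it\zeta}$ gives $|\Omega_p(t)|\le3e^{-q}$ for $t\ge4\sqrt{pq}$. Let $\rho_-=\sqrt p\,e^{-q/2}$ and $\rho_+=4\Delta\sqrt{pq}$.

If $\rho\le\rho_-$, every entry $\Omega_p(\rho r_{st})$ is within $2e^{-q}$ of one. If $\rho\ge\rho_+$, every off-diagonal entry is at most $3e^{-q}$ in absolute value. In both cases (9) gives $F(\rho)\le\mathcal Q+4e^{-q}$.

Now let $\rho_-\le\rho\le\rho_+$ and $h=\rho/(4k)$. For each distance $r$, the function $\phi(z)=\Omega_p(zr)$ satisfies a condition of Lemma 3. If $\rho^2r^2\ge32pq$, the first condition holds, because all nodes are at least $3\rho/4$. Otherwise (7) gives $|\phi|\le e^{\rho^2r^2/(2p)}\le e^{16q}$ on the disc.

The weights $l_i$ do not depend on $r$. Summing over pairs and using $F\ge0$, we obtain $F(\rho)\le\sum_iF(\rho_i)+\varepsilon$. Averaging over $\tau\in[0,1)$ gives

$$F(\rho)\le\frac{4k}\rho\int_{3\rho/4}^{5\rho/4}F(v)\,dv+\varepsilon\le5k\int_{3\rho_-/4}^{5\rho_+/4}F(v)\frac{dv}v+\varepsilon.\tag{10}$$

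Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^p$. Then $Q(\lambda)=\mathbb EF(\sqrt\lambda\chi)$, so

$$\mathcal Q=2\,\mathbb E\int_{\sqrt{\lambda_0}\chi}^{\sqrt{\lambda_1}\chi}F(v)\frac{dv}v .$$

By Chebyshev's inequality, $p/2\le\chi^2\le3p/2$ with probability at least $1/2$. On that event the range of integration contains $[3\rho_-/4,5\rho_+/4]$. So the last integral in (10) is at most $\mathcal Q$, and (8) follows.

*Step 3: the sphere, coefficients of $\mathcal Q$.* Expand $e^{-\lambda(1-c)}=\sum_n\pi_n(\lambda)P_n(c)$, so that $Q(\lambda)=\sum_n\pi_n(\lambda)F(n)$. Let $\beta\sim\mathrm{Beta}(p/2,p/2)$ and $c=1-2\beta$, and write $(x)_n$ for the rising factorial. The $P_n(c)$ are orthogonal, and their normalization and Rodrigues' formula (Atkinson and Han 2012, Ch. 2) read

$$\frac1{\mathbb EP_n(c)^2}=N_n:=\frac{2n+p-1}{n+p-1}\cdot\frac{(p)_n}{n!},\qquad\mathbb E[g(c)P_n(c)]=\frac{\mathbb E[g^{(n)}(c)(1-c^2)^n]}{2^n(p/2)_n}.$$

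Hence

$$\pi_n(\lambda)=\frac{N_n}{(p/2)_n}\,\mathbb E\big[(2\lambda\beta)^ne^{-2\lambda\beta}(1-\beta)^n\big]\ge0 .$$

Let $n\ge1$. Since $\mathbb E(1-\beta)^n=(p/2)_n/(p)_n$, the measure $\pi_n(\lambda)\,d\lambda/\lambda$ has total mass $N_n(n-1)!/(p)_n\ge1/n$. After normalization it is the law of $\Gamma/(2\beta')$, where $\Gamma\sim\mathrm{Gamma}(n,1)$ and $\beta'\sim\mathrm{Beta}(p/2,n+p/2)$ are independent.

This law has mean $n(n+p-1)/(p-2)\le2n^2$. Its mass below $\lambda_0$ is at most $\mathbb P(\Gamma<2\lambda_0)\le1/4$. Let $n_+=120\Delta\sqrt{pq}$, and note that $n_+\ge8k$. For $n\le5n_+/4$ we have $8n^2\le\lambda_1$, so by Markov's inequality the mass above $\lambda_1$ is also at most $1/4$. Therefore

$$\sum_{1\le n\le5n_+/4}\frac{F(n)}n\le2\mathcal Q.\tag{11}$$

*Step 4: the sphere, proof of (8).* Let $\vartheta\in[0,\pi/2]$ and $n\ge6k$. We claim that

$$|P_n(\cos\vartheta)|\le3e^{-q}\quad\text{if }\sin^2\vartheta>\tfrac12\ \text{ or }\ n\sin\vartheta\cos\vartheta\ge4\sqrt{pq}.\tag{12}$$

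In the first case, $|\cos\vartheta+\mathrm i\xi\sin\vartheta|^2\le3/4$ whenever $\xi^2\le1/2$, and (7) applies. In the second case, $|\cos\vartheta+\mathrm i\zeta\sin\vartheta|^2\le1-2\sin\vartheta\cos\vartheta\operatorname{Im}\zeta$ for $|\zeta|\le1$, and Lemma 2 applies.

*Case 1: $n<8k$.* Bound (8) follows from (9) if $n=0$, and from (11) otherwise.

*Case 2: $n>n_+$.* Suppose $s\ne t$ and $\|u_s+u_t\|\ge1/(2\Delta)$. The angle defined by $\cos\vartheta=|\langle u_s,u_t\rangle|$ has $\sin^2\vartheta\ge1/(8\Delta^2)$, so (12) applies. By separation, the remaining off-diagonal pairs form a matching, and so contribute at most $\sum_sa_s^2$. By (9),

$$F(n)\le2\sum_sa_s^2+3e^{-q}\le2\mathcal Q+5e^{-q}.$$

*Case 3: $8k\le n\le n_+$.* Use Lemma 3 with $\rho=n$, $h=2\lfloor n/(8k)\rfloor$ and $\tau\in\{0,2/h,\dots,(h-2)/h\}$. All nodes are integers of the same parity as $n$. So it suffices to bound the interpolation error for nonnegative inner products $\cos\vartheta$.

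If $\sin^2\vartheta>1/2$ or $n^2\sin^2\vartheta\cos^2\vartheta\ge32pq$, then (12) gives the first condition of Lemma 3. Otherwise let $\phi(z)=\mathbb E(\cos\vartheta+\mathrm i\xi\sin\vartheta)^z$, using the principal logarithm. This function is entire, and it is real on the real line because $\xi$ is symmetric. On the disc $|z-n|\le n$ we have $\operatorname{Re}z\ge0$, so

$$|\phi(z)|\le\mathbb E\cosh\big(n\arctan(\xi\tan\vartheta)\big)\le\exp\Big(\frac{n^2\tan^2\vartheta}{2p}\Big)\le e^{64q}.$$

Thus $F(n)\le\sum_iF(\rho_i)+\varepsilon$ for each $\tau$. There are $h/2\ge n/(16k)$ values of $\tau$, and their node sets are disjoint subsets of $[3n/4,5n/4]$. Averaging over $\tau$ and using (11),

$$F(n)\le20k\sum_{3n/4\le j\le5n/4}\frac{F(j)}j+\varepsilon\le40k\,\mathcal Q+\varepsilon.\qquad□$$

### Proof of Theorem 4

**Lemma 4** *There is an absolute constant $C_0$ such that, for every $v\in\mathbb R^m$,*

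$$\mathbb E_A\Big|\prod_{i\le2m}\cos\big((Av)_i\big)-e^{-\|v\|^2/2}\Big|\le\frac{C_0}m .$$

*Proof* Let $r=\|v\|$, $u=m^{-1/2}\mathsf HDv$ and $\mu=2\ln(2m^2)$. By Hoeffding's inequality, the event $\mathcal E=\{\|u\|_\infty^2\le r^2\mu/m\}$ has probability at least $1-1/m$. Its complement contributes at most $2/m$.

Suppose $r^2\le m/\mu$. On $\mathcal E$, all entries of $Av$ lie in $[-1,1]$, where $-y^2/2-y^4/8\le\ln\cos y\le-y^2/2$. The error is then at most $e^{-r^2/2}\sum_iu_i^4/8$. Since $\mathbb E\sum_iu_i^4\le3r^4/m$, its expectation is $O(1/m)$.

Suppose $r^2>m/\mu$. On $\mathcal E$ we have $\min\{u_i^2,1\}\ge u_i^2m/(r^2\mu)$, so $\sum_i\min\{u_i^2,1\}\ge m/\mu$. For a uniform angle $\alpha$ and an absolute constant $c>0$,

$$\mathbb E|\cos(u_i\cos\alpha)|\le\sqrt{(1+J_0(2u_i))/2}\le e^{-c\min\{u_i^2,1\}}.$$

The last step holds because the Bessel function satisfies $J_0(2u)=1-u^2+O(u^4)$, is less than one for $u\ne0$, and tends to zero at infinity. The angles are independent, so the expected error on $\mathcal E$ is at most $e^{-cm/\mu}+e^{-m/(2\mu)}=O(1/m)$. □

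*Pairwise independence.* Fix $j\ne j'$ and a coordinate $i$. The sign $\omega_{j,i}$ is uniform given $h(i)$. The product $\omega_{j,i}\omega_{j',i}=\mathsf H_{j,h(i)}\mathsf H_{j',h(i)}$ is uniform, because distinct rows of $\mathsf H$ are orthogonal. Different coordinates are independent. Hence $\omega_j$ and $\omega_{j'}$ are independent and uniform on $\{\pm1\}^{2m}$.

It follows that the parameters $\nu_j=(\omega_j,\iota_j,\gamma_j,\varphi_j)$ are pairwise independent and identically distributed. They are also independent of $A$. Let $\nu=(\omega,\iota,\gamma,\varphi)$ have their common law, and put $\psi_t(\nu)=\sqrt2\cos(\gamma\langle\omega,Ax_t^{(\iota)}\rangle+\varphi)$. Given $A$, these functions have the Gram matrix

$$G_A(s,t)=\mathbb E_\nu[\psi_s\psi_t]=\mathbb E_{\iota,\gamma}\prod_i\cos\Big(\gamma\big(A(x_s^{(\iota)}-x_t^{(\iota)})\big)_i\Big).$$

Let $\Xi=\sum_{s,t}|G_A(s,t)-\bar\kappa(x_s,x_t)|$. Lemma 4 gives $\mathbb E\Xi\le C_0T^2/m$.

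*Transferring the hypothesis.* Condition on $A$. By the Cauchy–Schwarz inequality and Theorem 3, every $c\in[-1,1]^T$ satisfies

$$\sum_tc_tf(x_t)\le U\sqrt W\,\Big\|\sum_tc_t\psi_t\Big\|_{L^2}+U\sqrt{W\Xi+T}.$$

Apply the minimax theorem to $\sum_tc_t(f(x_t)-\mathbb E_\nu[g\psi_t])$, with $g$ in the $L^2$ ball of radius $U\sqrt W$ in the span of the $\psi_t$. It yields a $g$ in that ball with

$$\sum_t\big|f(x_t)-\mathbb E_\nu[g\psi_t]\big|\le U\sqrt{W\Xi+T}.$$

This $g$ does not depend on the $\nu_j$. Define $v\in\mathbb R^m$ by $v_j=\sqrt{2/m}\,g(\nu_j)$. Then $\mathbb E[\|v\|^2\mid A]\le2WU^2$ and

$$\langle v,z(x_t)\rangle=\frac1m\sum_jg(\nu_j)\psi_t(\nu_j).$$

This average has mean $\mathbb E_\nu[g\psi_t]$. By pairwise independence, its variance is at most $2WU^2/m$. Therefore

$$\mathbb E\Big[\sum_t\big|f(x_t)-\langle v,z(x_t)\rangle\big|\;\Big|\;A\Big]\le U\sqrt{W\Xi+T}+UT\sqrt{2W/m}.\tag{13}$$

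*Regret.* By (1), for every realization,

$$\frac{\mathrm{Reg}(f)}L\le\Big(\|v\|\,\|\theta_T\|-\sum_ta_t\hat y_t\Big)+\sum_t\big|f(x_t)-\langle v,z_t\rangle\big|.\tag{14}$$

Apply Lemma 1 with $R=\|v\|$ and $\bar R=U\sqrt{2W}$. The first term has conditional expectation at most $1+3\bar R\sqrt{T\ln(e+2\bar R\sqrt T)}$. Bound the second term by (13), and average over $A$ using Jensen's inequality.

The algorithm stores $\theta_t$, $V_t$ and the $O(m)$ random parameters. □

### Proof of Theorem 5

*Time.* In Algorithm 1, the distances cost $O(dB)$. Step 3 is a correlation of two sequences of length $O(Bb)$, which costs $O(Bb^2)$ by FFT. The remaining work is $O(M)$.

In Algorithm 2, applying $A$ takes one Walsh–Hadamard transform. For $y\in\mathbb R^{2m}$, let $y'_n=\sum_{i:h(i)=n}s_iy_i$. Then $(\langle\omega_j,y\rangle)_j=\mathsf Hy'$, which is one more transform. Both steps are done for $x_t^{(0)}$ and for $x_t^{(1)}$.

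*Wealth.* For the two losses we may take $a_t\in\{-1,0,1\}$. Convexity gives $a_t\hat y_t\le\ell(0,y_t)-\ell(\hat y_t,y_t)\le1$, so the total wealth never exceeds $1+T$. Each individual wealth is positive. Lemma 1 allows us to round each prediction in (4) to a multiple of $V_0/(16N)$. All wealths then stay on this grid and take $O(b)$ bits.

*Algorithm 1.* By Assumption 2, $O(b)$ bits per coordinate suffice to test equality of instances and to find valid indices $i_s$. The correlation in step 3 is between integer sequences, up to a common scale. An FFT with $O(b)$-bit precision followed by rounding computes it exactly.

*Algorithm 2.* The vector $z(x)$ is Lipschitz in $x^{(0)}$, $x^{(1)}$, $\alpha_i$, $\ln\gamma_j$ and $\varphi_j$, with a constant polynomial in $m$ and $\lambda_1$. The map $x\mapsto x^{(1)}$ is Hölder with exponent $1/2$. So from $O(b)$ bits of each input and parameter we can compute a grid vector $z_t$ within $1/(2T)$ of $(1-\frac1{2T})z(x_t)$.

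Then $\|z_t\|\le1$ and $\|z_t-z(x_t)\|\le1/T$. The sum $\theta_t$ is stored exactly, and Lemma 1 applies to these vectors. The last sum in (14) grows by at most $\|v\|$, whose expectation is at most $U\sqrt{2W}$. □

### Proof of Theorem 6

Replacing $m$ by $\min\{m,d+T\}$ does not change the claimed regret. If $d>4q$, run Algorithm 2 with the power of two in $(m,2m]$. Otherwise $d=O(b)$, and we run Algorithm 1 with $B=\min\{m,T\}$. In both cases we store $O(mb)$ numbers and use $O(mb^2)$ operations per round. Theorems 2, 4 and 5 give the first claim.

For the upper bounds with $S$ bits, let $C'$ be a large absolute constant. In the randomized case, take $m=\lfloor S/(C'b^2)\rfloor$. In the deterministic case, run Algorithm 1 with $B=\min\{T,\lfloor S/(C'db^2)\rfloor\}$. By Theorem 5, both choices fit in $S$ bits and take time $\tilde O(S)$. The additive constant in the regret is absorbed because $U\sqrt T\ge1$. Always predicting zero gives the bound $T$.

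The randomized lower bound is (2). The deterministic lower bound is (3) when $d\ge2\log_2T$. For smaller $d$, the factor $\sqrt d$ is logarithmic and (2) suffices. □
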